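# A Short Proof of the PAC-Bayesian Bound for Gaussian Process Regression and the Multiple Kernel Additive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2012) bounded the risk of Bayesian multiple kernel learning, for an arbitrary fixed design, by the concentration functions of the Gaussian process priors. We give a short and self-contained proof. The risk is controlled by a partition function, in which each random component can be replaced by a fixed function at a price that does not depend on the other components. The replacement is a change of variables in a finite dimensional Gaussian integral, followed by $\cosh\ge1$. No auxiliary posterior, infinite dimensional change of measure or correlation inequality is needed.

We also show by a counterexample that the printed theorem needs one correction: the RKHS norms of the correctly specified components must enter either the constant or the bound. We prove both corrected forms with explicit constants. The convergence rates are unaffected.

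**Keywords:** PAC-Bayes, Multiple Kernel Learning, Gaussian Process, Additive Model, Oracle Inequality

## 1. Introduction

A sparse additive model describes a regression function as a sum of a few components chosen from $M$ candidates. Multiple kernel learning (MKL) fits each component in its own reproducing kernel Hilbert space (RKHS). The fast rates for penalized estimators in Meier et al. (2009) and Koltchinskii and Yuan (2010) restrict the dependence between components. Suzuki (2012, Theorem 3) showed that a Bayesian estimator, *Bayesian-MKL*, needs no such restriction. When the true components lie in their RKHSs, his bound is a sum of single kernel rates plus a model selection term.

Suzuki's proof starts from the PAC-Bayesian inequality of Dalalyan and Tsybakov (2008). It builds an auxiliary posterior by shifting, truncating and mixing Gaussian processes, and estimates its density with the infinite dimensional Cameron–Martin formula. A stochastic linear term in that density is then controlled by the correlation inequality of Hargé (2004), together with measurability results of Gross (1962). A separate computation handles the cross terms between components.

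We know of no other proof of this theorem, but several arguments are close. For a single kernel, Seeger et al. (2008) bound the marginal likelihood by an RKHS norm and a log-determinant, and Flynn (2025) derives PAC-Bayesian risk bounds from the Gaussian marginal at the design points. Van der Vaart and van Zanten (2008, 2011) use the concentration function and the probabilities of shifted balls. Restricting every component to a shifted ball and applying the triangle inequality does give a bound for additive models, but it loses a factor of the number of active components in the correctly specified case. Guedj and Alquier (2013) and Yang and Tokdar (2015) treat additive models with other priors and assumptions.

This paper makes two contributions.

(i) We reduce the multiple kernel bound to an inequality for one kernel. If $\Pi_m$ is the prior of the $m$-th component and $h$ belongs to its RKHS, then
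$$\int e^{-|u+f|^2/\beta}\,\Pi_m(\mathrm df)\ \ge\ e^{-c}\,e^{-|u+h|^2/\beta}\qquad\text{for all }u\in\mathbb R^n,$$
where $c$ is independent of $u$. Since $u$ can contain all the other components, we can apply this to one component after another. It takes the place of the auxiliary posterior, its density estimate, Hargé's inequality and the computation of the random cross terms. We also include a proof of the Dalalyan–Tsybakov inequality, so no cited result is used as a black box.

(ii) We correct the statement. The printed theorem claims a constant that depends only on the temperature $\beta$, and this is false (Proposition 3). We prove the printed inequality with a constant that also depends on the norms of the correctly specified components. We also prove the version with a constant depending only on $\beta$ that the original argument supports.

## 2. Preliminary

The model, prior and estimator are those of Suzuki (2012).

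### 2.1. Problem Settings

Fix design points $x_i=(x_i^{(1)},\dots,x_i^{(M)})\in\mathcal X_1\times\dots\times\mathcal X_M$. The observations are
$$y_i=f^{\mathrm o}(x_i)+\xi_i\qquad(i=1,\dots,n),$$
with i.i.d. centered noise. We compare $f^{\mathrm o}$ with an arbitrary additive function $f^*(x)=\sum_{m=1}^Mf_m^*(x^{(m)})$, whose active set is $I_0:=\{m: f_m^*\ne0\}$.

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product. Inside them, a function stands for the vector of its $n$ values at the design points. The loss is measured by $\|f\|_n^2:=|f|^2/n$, and $\|f\|_n\le\|f\|_\infty$.

### 2.2. Gaussian Process Prior and Corresponding RKHS

Let $W_m$ be a centered Gaussian process on $\mathcal X_m$ that is a tight, Borel measurable element of the space of bounded functions. Write $k_m$ for its covariance kernel and $\mathcal H_m$ for the RKHS of $k_m$, so that $h(x)=\langle h,k_m(x,\cdot)\rangle_{\mathcal H_m}$ for $h\in\mathcal H_m$.

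For $\lambda>0$, let $\mathrm{GP}_m(\cdot\,|\lambda)$ be the law of $W_m/\sqrt\lambda$. Its small ball probability
$$p_m(\epsilon,\lambda):=\mathrm{GP}_m(\{f:\|f\|_\infty\le\epsilon\}\,|\lambda)=P\big(\|W_m\|_\infty\le\epsilon\sqrt\lambda\big)$$
is nondecreasing in $\lambda$. An active component receives the scale mixture prior
$$\Pi_m:=\int_0^\infty \mathrm{GP}_m(\cdot\,|t)\,e^{-t}\,\mathrm dt .$$

### 2.3. Bayesian Multiple Kernel Learning

Fix $\zeta\in(0,1)$. The prior of $f=(f_1,\dots,f_M)$ is
$$\Pi(\mathrm df)=\sum_{J\subseteq\{1,\dots,M\}}\pi_J\prod_{m\in J}\Pi_m(\mathrm df_m)\prod_{m\notin J}\delta_0(\mathrm df_m),\qquad \pi_J=\frac{\zeta^{|J|}}{\sum_{j=0}^M\zeta^j}\binom M{|J|}^{-1}.$$
At temperature $\beta>0$, the posterior and the Bayesian-MKL estimator are
$$\Pi(\mathrm df\,|y)\propto e^{-|y-\sum_mf_m|^2/\beta}\,\Pi(\mathrm df),\qquad \hat f=\int\sum_{m=1}^Mf_m\,\Pi(\mathrm df\,|y).$$
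We need $\hat f$ only at the design points, where the exponential weight makes the integral converge.

## 3. Noise Assumption and PAC-Bayesian Bound

Let $F_\xi$ be the distribution function of the noise, and put
$$m_\xi(s):=\mathrm E[\xi_1\mathbf 1\{\xi_1>s\}]=-\mathrm E[\xi_1\mathbf 1\{\xi_1\le s\}].$$

**Assumption 1** *The noise has finite variance, and $m_\xi(s)\,\mathrm ds=g_\xi(s)\,\mathrm dF_\xi(s)$ for some bounded function $g_\xi\ge0$.*

For example, $\mathcal N(0,\sigma^2)$ noise has $g_\xi=\sigma^2$. As in Suzuki (2012), Assumption 1 and the condition $\beta\ge4\|g_\xi\|_\infty$ are in force throughout.

**Theorem 1 (Dalalyan and Tsybakov, 2008)** *The estimator satisfies*
$$\mathrm E\|\hat f-f^{\mathrm o}\|_n^2\le-\frac\beta n\log\int e^{-|\sum_mf_m-f^{\mathrm o}|^2/\beta}\,\Pi(\mathrm df).\tag{1}$$

This bound is usually written as an infimum, over auxiliary measures, of an average loss plus a Kullback–Leibler divergence. The right side of (1) is the well-known value of that infimum (Catoni, 2004; Mourtada et al., 2023). We estimate the integral directly, so we never have to choose an auxiliary measure. Appendix B proves (1) by a condensed form of the argument of Dalalyan and Tsybakov, which builds on Leung and Barron (2006).

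## 4. Main Results

The bound is expressed through the concentration function, in Suzuki's normalization:
$$\phi^{(m)}_{f_m^*}(\epsilon,\lambda):=\inf_{h\in\mathcal H_m:\ \|h-f_m^*\|_\infty\le\epsilon}\big(\lambda\|h\|_{\mathcal H_m}^2\vee1\big)-\log p_m(\epsilon,\lambda).$$
Here $a\vee b=\max(a,b)$ and $\inf\emptyset=+\infty$.

### 4.1. General Results

Put $\check I_0:=\{m\in I_0:f_m^*\notin\mathcal H_m\}$ and $\kappa:=\zeta(1-\zeta)$. Sums over $m\ne m'$ run over ordered pairs.

**Theorem 2 (Convergence rate of Bayesian-MKL)** *Let $I_0\neq\emptyset$ and $\check I_0\subseteq S\subseteq I_0$. The inequality*
$$\begin{aligned}\mathrm E\|\hat f-f^{\mathrm o}\|_n^2\le{}&2\|f^{\mathrm o}-f^*\|_n^2+\frac{\beta|I_0|}n\log\Big(\frac{Me}{\kappa|I_0|}\Big)\\&+C_1\inf_{\epsilon_m,\lambda_m>0}\Bigg\{\sum_{m\in I_0}\Big(\epsilon_m^2+\frac{\phi^{(m)}_{f_m^*}(\epsilon_m,\lambda_m)+\lambda_m-\log\lambda_m}n\Big)+\sum_{\substack{m,m'\in S\\m\ne m'}}\epsilon_m\epsilon_{m'}+\Delta\Bigg\}\end{aligned}\tag{2}$$
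*holds with either of the following choices:*

*(a) $\Delta=0$ and $C_1=3(1\vee\beta)+2\beta R^2$, where $R:=\max_{m\in I_0\setminus S}\|f_m^*\|_{\mathcal H_m}$, and $R:=0$ if $S=I_0$;*

*(b) $\Delta=\frac1n\sum_{m\in I_0\setminus S}\lambda_m\|f_m^*\|_{\mathcal H_m}^2$ and $C_1=3(1\vee\beta)$.*

The proof is in Appendix A. For $S=\check I_0$, part (a) is exactly inequality (5) of Suzuki (2012, Theorem 3). Its constant depends only on $\beta$ in the misspecified situation $\check I_0=I_0$, and also when $R\le1$. The same is true for a single active component, by taking $S=I_0$. The printed theorem asserts such a constant in all cases, which is impossible.

**Proposition 3 (The correction is necessary)** *Fix $n,\beta,\zeta$, the noise distribution and any $C_1>0$. There are $M$, kernels $k_m$ and a function $f^{\mathrm o}=f^*$ for which (2) fails with $S=\check I_0$ and $\Delta=0$.*

The example is in Appendix C. The discrepancy comes from one step in Appendix A of Suzuki (2012). When $f_m^*\in\mathcal H_m$, that proof centers its auxiliary posterior at $f_m^*$. Between its Eqs. (12) and (15), it bounds $\lambda_m\|f_m^*\|_{\mathcal H_m}^2$ by a multiple of $\phi^{(m)}_{f_m^*}$, although the infimum in $\phi^{(m)}_{f_m^*}$ can be much smaller. Keeping this term gives part (b) with $S=\check I_0$, up to the value of $C_1$. Thus Theorem 2 contains the full bound that the original argument yields.

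### 4.2. Convergence Rates on Several Classes

The correction costs nothing in the applications. We illustrate this with the rates of Suzuki (2012, Theorem 6).

**Corollary 4 (Polynomial small ball exponents)** *Let $I_0\ne\emptyset$. Suppose that $-\log p_m(\epsilon,1)\le C_0\epsilon^{-2s_m/(1-s_m)}$ for all $\epsilon>0$ and $m\in I_0$, where $0<s_m<1$. Then*
$$\mathrm E\|\hat f-f^{\mathrm o}\|_n^2\le2\|f^{\mathrm o}-f^*\|_n^2+C\,r_n+\frac{\beta|I_0|}n\log\Big(\frac{Me}{\kappa|I_0|}\Big)$$
*in each of the following situations, where $B>0$ and $0<\theta\le1$.*

*(i) If $\|f_m^*\|_{\mathcal H_m}\le B$ for all $m\in I_0$, then $r_n=\sum_{m\in I_0}n^{-1/(1+s_m)}$.*

*(ii) If $\inf_{h\in\mathcal H_m}\{\|f_m^*-h\|_\infty+t\|h\|_{\mathcal H_m}\}\le Bt^\theta$ for all $t>0$ and $m\in I_0$, then $r_n=\big(\sum_{m\in I_0}n^{-1/(2(1+s_m/\theta))}\big)^2$.*

*The constant $C$ depends only on $\beta$, $C_0$, $B$, $\min_{m\in I_0}s_m$ and, in (ii), $\theta$.*

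The calculation is in Appendix D. Suzuki recovers his Matérn rates (his Theorems 4 and 5) as special cases of these. His Group Lasso bound (his Theorem 7) already allows its constant to depend on $\max_m\|f_m^*\|_{\mathcal H_m}$, so its derivation applies unchanged to Theorem 2(a).

## 5. Conclusion and Discussion

The risk bound for Bayesian-MKL follows from Stein's identity and one inequality for a single kernel. That inequality is uniform in the contribution of the other components, which explains why the design plays no role. The proof also gives an oracle inequality with leading constant one, Eq. (4) below. It uses the supremum norm only through $\|\cdot\|_n\le\|\cdot\|_\infty$, so Theorem 2 remains valid with the empirical norm in the concentration function. Like the original theorem, it concerns the fixed design risk and does not bound the population risk.

## Appendix A. Proof of Theorem 2

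**Lemma 5 (Replacing one component)** *For $h\in\mathcal H_m$ and $\epsilon,\lambda>0$, put*
$$c_m(h,\epsilon,\lambda):=n\epsilon^2/\beta+\lambda\|h\|_{\mathcal H_m}^2-\log p_m(\epsilon,\lambda)+2\lambda-\log\lambda .$$
*Then, for every $u\in\mathbb R^n$,*
$$\int e^{-|u+f|^2/\beta}\,\Pi_m(\mathrm df)\ge e^{-c_m(h,\epsilon,\lambda)}\,e^{-|u+h|^2/\beta}.\tag{3}$$

**Proof** Choose an orthonormal basis of the subspace of $\mathcal H_m$ spanned by $h$ and the $n$ functions $k_m(x_i^{(m)},\cdot)$. Let $a$ be the coordinate vector of $h$, and let $A$ be the matrix whose $i$-th row holds the coordinates of $k_m(x_i^{(m)},\cdot)$. Then $|a|=\|h\|_{\mathcal H_m}$. By the reproducing property, $Aa$ is the vector of values of $h$ and $AA^\top$ is the kernel matrix. So under $\mathrm{GP}_m(\cdot\,|t)$ the vector of values of $f$ has the law of $Az$, where $z\sim\mathcal N(0,I/t)$.

Substitute $z\mapsto a+z$ in the Gaussian integral, and then average over $z$ and $-z$:
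$$\mathrm E\,e^{-|u+Az|^2/\beta}=e^{-|u+h|^2/\beta-t|a|^2/2}\;\mathrm E\Big[e^{-|Az|^2/\beta}\cosh\Big(\tfrac2\beta\langle u+h,Az\rangle+t\langle a,z\rangle\Big)\Big].$$
For $t\ge\lambda$, the event $|Az|^2\le n\epsilon^2$ has probability at least $p_m(\epsilon,t)\ge p_m(\epsilon,\lambda)$. Since $\cosh\ge1$, the last expectation is then at least $e^{-n\epsilon^2/\beta}p_m(\epsilon,\lambda)$. Integrate against $e^{-t}\mathrm dt$ over $[\lambda,2\lambda]$, and use
$$\int_\lambda^{2\lambda}e^{-t|a|^2/2-t}\,\mathrm dt\ge\lambda e^{-\lambda|a|^2-2\lambda}.\qquad\blacksquare$$

**Proof of Theorem 2** Fix $h_m\in\mathcal H_m$ and $\epsilon_m,\lambda_m>0$ for $m\in I_0$. In the integral in (1), keep only the term $J=I_0$ of the prior. Integrate out its components one at a time by Lemma 5, each time with $u$ equal to the sum of the other components minus $f^{\mathrm o}$. Each step replaces one $f_m$ by $h_m$, so
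$$\mathrm E\|\hat f-f^{\mathrm o}\|_n^2\le\Big\|\sum_{m\in I_0}h_m-f^{\mathrm o}\Big\|_n^2+\frac\beta n\sum_{m\in I_0}c_m(h_m,\epsilon_m,\lambda_m)+\frac\beta n\log\frac1{\pi_{I_0}}.\tag{4}$$

It remains to compare these three terms with (2). We may assume that the braces in (2) are finite. Take $h_m=f_m^*$ for $m\in I_0\setminus S$. For $m\in S$, take any $h_m$ with $\|h_m-f_m^*\|_\infty\le\epsilon_m$.

- The first term is at most $2\|f^{\mathrm o}-f^*\|_n^2+2(\sum_{m\in S}\epsilon_m)^2$.
- In the second term, take the infimum over $h_m$ for $m\in S$. Because $\lambda\le2(\lambda-\log\lambda)$ for all $\lambda>0$, the result is at most
$$\sum_{m\in I_0}\Big(\epsilon_m^2+\frac\beta n\phi^{(m)}_{f_m^*}(\epsilon_m,\lambda_m)+\frac{3\beta}n(\lambda_m-\log\lambda_m)\Big)+\frac\beta n\sum_{m\in I_0\setminus S}\lambda_m\|f_m^*\|_{\mathcal H_m}^2 .$$
- For the third term, put $k=|I_0|\ge1$. Then $1/\pi_{I_0}\le(1-\zeta)^{-1}\zeta^{-k}(Me/k)^k\le(Me/(\kappa k))^k$.

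Adding these bounds and taking the infimum over $\epsilon_m,\lambda_m$ proves (b). For (a), use in addition $\lambda_m\|f_m^*\|_{\mathcal H_m}^2\le2R^2(\lambda_m-\log\lambda_m)$ for $m\in I_0\setminus S$. ∎

**Remark 6** *Shifting and symmetrizing is the classical way to bound the Gaussian measure of a shifted ball from below; see Kuelbs et al. (1994) and van der Vaart and van Zanten (2008, Section 5). Restricting the scale to a dyadic interval is taken from Suzuki (2012). The point of Lemma 5 is to symmetrize the loss together with the Gaussian density. A single $\cosh$ then absorbs both the linear term $t\langle a,z\rangle$, for which the original proof used Hargé's inequality, and the interaction $\langle u+h,Az\rangle$ with the other components.*

## Appendix B. Proof of Theorem 1

Let $\mu$ be the law under $\Pi$ of the vector $v=\sum_mf_m-f^{\mathrm o}\in\mathbb R^n$. For $z\in\mathbb R^n$, define
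$$\ell_z(v):=\frac{|v|^2-2\langle z,v\rangle}\beta,\qquad Z(z):=\int e^{-\ell_z}\,\mathrm d\mu,\qquad \mathrm d\mu_z:=\frac{e^{-\ell_z}}{Z(z)}\,\mathrm d\mu .$$
Let $b(z)$ be the mean of $\mu_z$, and let $V_i(z)$ be the variance of $v_i$ under $\mu_z$. The posterior law of $v$ is $\mu_\xi$, so (1) says that $\mathrm E|b(\xi)|^2\le-\beta\log Z(0)$.

Jensen's inequality, under $\mu_z$ and under $\mu_0$, gives
$$\int\ell_z\,\mathrm d\mu_z\le\log\int e^{\ell_z}\,\mathrm d\mu_z=-\log Z(z),\qquad \log\frac{Z(z)}{Z(0)}=\log\int e^{2\langle z,v\rangle/\beta}\,\mathrm d\mu_0\ge\frac2\beta\langle z,b(0)\rangle .$$
Combining the two, we obtain
$$|b(z)|^2+\sum_{i=1}^n\big(V_i(z)-2z_ib_i(z)\big)\le-\beta\log Z(0)-2\langle z,b(0)\rangle.\tag{5}$$
Since $2\langle z,b\rangle\le|b|^2/2+2|z|^2$ and $\mathrm E|\xi|^2<\infty$, (5) shows that $|b(\xi)|^2$ and $V_i(\xi)$ are integrable. Put $z=\xi$ in (5) and take expectations. As $\mathrm E\xi=0$, it suffices to show that $2\,\mathrm E[\xi_ib_i(\xi)]\le\mathrm EV_i(\xi)$.

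For a nondecreasing $C^1$ function $q$, Tonelli's theorem and Assumption 1 give Stein's identity and the bound
$$\mathrm E[\xi_iq(\xi_i)]=\mathrm E\Big[\xi_i\int_0^{\xi_i}q'(s)\,\mathrm ds\Big]=\int q'(s)m_\xi(s)\,\mathrm ds=\mathrm E[g_\xi(\xi_i)q'(\xi_i)]\le\frac\beta4\,\mathrm E\,q'(\xi_i).\tag{6}$$
For every $k\ge0$, the function $|v|^ke^{-\ell_z(v)}$ is bounded in $v$, locally uniformly in $z$. We may therefore differentiate under the integral sign: $b$ is smooth and $\partial b_i/\partial z_i=2V_i/\beta\ge0$. Apply (6) to $b_i$, conditionally on $(\xi_j)_{j\ne i}$. This gives $2\,\mathrm E[\xi_ib_i(\xi)]\le\mathrm EV_i(\xi)$. ∎

## Appendix C. Proof of Proposition 3

Let each $\mathcal X_m$ be a single point, and let $k_m=\delta^2$ with $0<\delta\le1$. Take $f_m^*=1$ for every $m$, and $f^{\mathrm o}=f^*=M$. Then $|I_0|=M$ and $\check I_0=\emptyset$.

At $\epsilon_m=\lambda_m=1$, the function $h=0$ is admissible in the concentration function. With $G$ standard normal,
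$$\phi^{(m)}_{f_m^*}(1,1)=1-\log P(\delta|G|\le1)\le2 .$$
Hence, for every $\delta$, the right side of (2) with $S=\emptyset$ and $\Delta=0$ is at most $M\big(4C_1+\beta\log(e/\kappa)\big)$.

Under the prior, $\sum_mf_m$ has the law of $\delta T$, where $T$ is a real random variable whose law does not depend on $\delta$. The data $y_i=M+\xi_i$ do not depend on $\delta$ either. Put $w(s):=\exp(-\sum_i(y_i-s)^2/\beta)$. Both $w(s)$ and $s\,w(s)$ are bounded and continuous, and $w(0)>0$. Bounded convergence therefore gives, for every $y$,
$$\hat f=\frac{\mathrm E_T[\delta T\,w(\delta T)]}{\mathrm E_T[w(\delta T)]}\longrightarrow0\qquad(\delta\to0).$$
By Fatou's lemma, $\liminf_{\delta\to0}\mathrm E\|\hat f-f^{\mathrm o}\|_n^2\ge M^2$. So the inequality fails when $M>4C_1+\beta\log(e/\kappa)$ and $\delta$ is small enough. ∎

## Appendix D. Proof of Corollary 4

The hypothesis of (i) implies that of (ii) with $\theta=1$, so we treat the two together. Fix $m\in I_0$ and omit it from the notation. The hypothesis of (ii) at $t=(\epsilon/(2B))^{1/\theta}$ provides an $h$ with $\|f^*-h\|_\infty+t\|h\|_{\mathcal H}\le\epsilon$. Therefore
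$$\phi_{f^*}(\epsilon,\lambda)\le1+(2B)^{2/\theta}\lambda\epsilon^{2-2/\theta}+C_0(\lambda\epsilon^2)^{-s/(1-s)} .$$
Choose $\epsilon^2=n^{-\theta/(\theta+s)}$ and $\lambda=n^{1-1/(\theta+s)}$, and put $N:=n\epsilon^2=n^{s/(\theta+s)}\ge1$. Then
$$\lambda\epsilon^{2-2/\theta}=(\lambda\epsilon^2)^{-s/(1-s)}=N,\qquad\lambda\le N,\qquad-\log\lambda\le\frac{\log N}s\le\frac Ns .$$
Thus the $m$-th summand of the first sum in (2) is at most $\big(3+(2B)^{2/\theta}+C_0+1/s_m\big)\epsilon_m^2$. Theorem 2(a) gives (i) with $S=\emptyset$ and (ii) with $S=I_0$. ∎
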